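# Harmonic Sampling from One Potential: A Short Proof of Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Katsman and Gilbert (2026) showed that an explicit vector field, built from Laplace-Beltrami eigenfunctions, carries the uniform distribution on a closed Riemannian manifold to any smooth positive density in unit time. We give a short, self-contained proof of their theorem by writing both the density and its flux as derivatives of one scalar potential. In this form the vector field has no singular factor, the continuity equation is an equality of mixed derivatives, and a single Parseval estimate gives all the required regularity. The proof needs no Weyl law, no expansion at the initial time, and no theory of the heat or continuity equations. We also determine exactly how smooth the field is in time: it is always $C^1$, and it need not be $C^2$.

## 1. Introduction

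A common way to sample from a density on a manifold is to draw a uniform point and move it along a vector field. Usually the field is learned. For a known density $\nu$ on a closed manifold of volume $V$, Katsman & Gilbert (2026) write it down instead. If $\nu$ has coefficients $a_n$ in the Laplace-Beltrami eigenbasis $h_n$, with eigenvalues $\lambda_n$, they set

$$\rho_t=\frac1V+\sum_{n\ge1}a_n t^{2\lambda_n/\lambda_1}h_n,\qquad w_t=\frac{2}{\lambda_1t}\nabla\log\rho_t .$$

Their main theorem says that $w$ extends to a Lipschitz field for $0\le t\le1$, and that its flow takes the uniform distribution to $\nu$.

The formula for $w$ divides by $t$. The original proof handles this by separating the first eigenspace from the rest of the spectrum and expanding near $t=0$. We avoid the division by starting from the potential

$$\Phi=\sum_{n\ge1}\frac{a_n}{\lambda_n}\,t^{2\lambda_n/\lambda_1}h_n,\qquad\text{for which}\qquad \rho=\frac1V-\Delta\Phi,\qquad \rho w=\nabla\partial_t\Phi .$$

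Every exponent is at least $2$, so $\Phi$ has two continuous time derivatives and $w$ has one. The continuity equation $\partial_t\rho+\nabla\cdot(\rho w)=0$ says only that $\partial_t$ commutes with $\Delta$.

This paper contributes the following:

(i) We prove the theorem of Katsman and Gilbert (Theorem 1) in four short steps, under the original hypotheses and without using any result from their paper. The whole proof is Appendix A.

(ii) We characterize the time regularity of the field (Theorem 2). This identifies the sense in which its extension to $t=0$ is smooth.

(iii) We recover their truncation bound from the estimate already used in the proof (Corollary 3).

## 2. Related Work

The sampler and its exactness theorem belong to Katsman and Gilbert, and the techniques we use are classical. Our contribution is the observation that one explicit potential removes the singularity, gives the regularity, and supplies the conservation law.

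**Harmonic Sampling.** The closest work is Katsman & Gilbert (2026, Appendix A). It contains the only earlier proof we know of the statement on the closed interval $[0,1]$. Their choice of time variable is what makes all the exponents at least $2$. Section 4.3 compares the two proofs.

**Moser's Method.** Moser (1965) transports a path of volume forms by dividing a primitive of its time derivative by the density. Dacorogna & Moser (1990) do this for linear interpolation, and Rozen et al. (2021) turn their construction into a generative model. Richter-Powell et al. (2022) use potentials to make the continuity equation hold identically. Our proof is Moser's method for the path $\rho_t$, with the primitive written as a series.

**Transport Along Heat Flow.** Diffusion was used to build transport maps by Otto & Villani (2000), Avinyó et al. (2003), Gastner & Newman (2004), and Kim & Milman (2012). Fathi et al. (2024) and López-Rivera (2025) study the Kim-Milman map on manifolds. They work on an infinite time interval and obtain quantitative Lipschitz bounds for the limiting map under curvature assumptions. We do not seek such bounds. Xu & Ishikawa (2026, Proposition 3.3) prove exact forward transport for positive finite eigenfunction sums. Their Proposition 4.1 uses the standard duality argument that also ends our proof.

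## 3. Background

This section lists everything the proof takes from the literature.

### 3.1. Harmonic Analysis on Closed Manifolds

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$ and volume $V$. Connectedness is the assumption $\lambda_1>0$ of Katsman and Gilbert. Integrals are over $\mathcal M$ with respect to volume. For $g\in C^1$ and $u\in C^2$, Green's identity reads

$$\int\big(\langle\nabla g,\nabla u\rangle+g\,\Delta u\big)=0. \tag{1}$$

There is an orthonormal basis of $L^2(\mathcal M)$ consisting of smooth real functions $h_n$ with $\Delta h_n=-\lambda_nh_n$. Here $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and $h_0=V^{-1/2}$.

We use one inequality, which combines the Sobolev embedding with the basic elliptic estimate (Taylor, 2011, Chapters 4 and 5). For each integer $k\ge0$ there are an integer $m$ and a constant $C$ such that

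$$\|f\|_{C^k}\le C\,\|(1-\Delta)^mf\|_{L^2}\qquad\text{for all }f\in C^\infty(\mathcal M). \tag{2}$$

Any $m$ with $2m>k+d/2$ works.

### 3.2. Flows on Manifolds

A dot denotes $\partial_t$, taken one-sided at $t=0$ and $t=1$. We write $C^r([0,1];C^k)$ for the $r$ times continuously differentiable curves in the Banach space of $C^k$ functions, or vector fields, on $\mathcal M$.

We use the fundamental theorem on ordinary differential equations (Lang, 1999, Chapter IV). Let $w$ be a time-dependent vector field of class $C^r$ on $[0,1]\times\mathcal M$, with $r\ge1$. Then exactly one solution of $\dot x=w_t(x)$ passes through each point $(t,x)$, and it is defined on all of $[0,1]$. Its position $X_{t,s}(x)$ at time $s$ is a $C^r$ function of $(t,s,x)$.

## 4. Methodology: One Potential for Density and Flux

### 4.1. The Potential

Let $\nu$ be a smooth, strictly positive probability density on $\mathcal M$. Put $a_n=\int\nu h_n$, $c=2/\lambda_1$ and $p_n=c\lambda_n$. Then $a_0h_0=1/V$, and $p_n\ge2$ for $n\ge1$. For $t\in[0,1]$ define

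$$\rho_t=\frac1V+\sum_{n\ge1}a_nt^{p_n}h_n,\qquad\Phi_t=\sum_{n\ge1}\frac{a_n}{\lambda_n}\,t^{p_n}h_n. \tag{3}$$

The proof rests on two identities, each of which can be read off term by term:

$$\rho=\frac1V-\Delta\Phi,\qquad t\,\dot\Phi=c\Big(\rho-\frac1V\Big). \tag{4}$$

### 4.2. Exact Sampling

**Theorem 1** (Exact Harmonic Sampling; Katsman & Gilbert, 2026)**.** *Let $\nu$ be a smooth, strictly positive probability density on $\mathcal M$.*

*(a) The functions $\rho_t$ are smooth probability densities, with $\rho_0=1/V$, $\rho_1=\nu$ and $\rho_t\ge\min\nu$. After the substitution $t=e^{-\lambda_1\tau/2}$, they solve the heat equation $\partial_\tau\rho=\Delta\rho$ with initial value $\nu$.*

*(b) The field $w_t=\frac{2}{\lambda_1t}\nabla\log\rho_t$, extended by $w_0=0$, belongs to $C^1([0,1];C^k)$ for every $k$. In particular, it is Lipschitz on $[0,1]\times\mathcal M$, and $\dot x=w_t(x)$ has a unique solution on $[0,1]$ from each initial point.*

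*(c) If $x(0)$ is uniformly distributed, then $x(s)$ has density $\rho_s$ for every $s\in[0,1]$. In particular, $x(1)$ has density $\nu$.*

*Proof.* See Appendix A.

The original statement calls the extension to $t=0$ smooth without specifying a class. Part (b) gives infinite differentiability in space, with every spatial derivative $C^1$ in time up to $t=0$. Two time derivatives cannot be claimed in general (Section 5.1). Theorem 2 in Appendix B shows that the same proof gives joint $C^\infty$ smoothness in every case where it is true.

### 4.3. Comparison with the Original Proof

| Task | Katsman & Gilbert (2026) | This paper |
|---|---|---|
| Continuity equation | Solve the heat equation, rewrite it as transport, then change time | Differentiate (4) |
| Behavior at $t=0$ | Split off the first eigenspace, expand, and take the limit of a quotient | No separate argument |
| Convergence and Lipschitz continuity | Weyl's law and decay of the coefficients | Inequality (2) and Parseval's identity |
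| Positivity | Taken as a known property of heat flow | Proved by inspecting one minimum |
| Law of $x(1)$ | Cited theorem on the continuity equation (Villani, 2009) | Proved by one use of Green's identity |

Inequality (2) is not an added cost. It is the elliptic regularity behind the eigenfunction bounds that the original approach needs in order to sum its series, and which appear in their Appendix B. Applying it to a whole block of terms lets orthogonality do the summation, so there is no need to count eigenvalues. Our one other input beyond Picard-Lindelöf is differentiable dependence on initial data, which takes the place of the theorem on the continuity equation.

## 5. Examples

These examples concern smoothness in time and play no part in the proof of Theorem 1.

### 5.1. A Flat Torus

Let $\omega=\sqrt5/2$, and take the flat torus with coordinates $(y,z)$ of periods $2\pi$ and $2\pi/\omega$. Its eigenvalues are $i^2+\frac54j^2$ for integers $i,j$, so $\lambda_1=1$. For $\nu=(1+\frac12\cos\omega z)/V$ we get

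$$w_t=-\frac{\omega\,t^{3/2}\sin\omega z}{1+\frac12t^{5/2}\cos\omega z}\,\partial_z .$$

This field is not twice differentiable in $t$ at $0$. So $C^1$ cannot be replaced by $C^2$ in Theorem 1(b).

### 5.2. The Spheres $S^2$ and $S^3$

On $S^2$, harmonics of degree $l$ have the integer exponent $l(l+1)$. By Theorem 2, the field is jointly $C^\infty$ for every smooth positive target.

On $S^3$ the exponents are $2l(l+2)/3$, that is, $2,\frac{16}3,10,\dots$. By Theorem 2, the field is always $C^4$. It fails to be $C^5$ whenever the target has a nonzero component of degree two, as $\nu=(1+x_1x_2)/V$ does.

## 6. Conclusion and Future Work

Harmonic Sampling is an instance of Moser's construction with an explicit potential. The inequality $2\lambda_n/\lambda_1\ge2$ makes that potential twice continuously differentiable in time. Well-posedness and exactness then follow from a minimum argument and an integration by parts.

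**Future Work.** The Lipschitz constant supplied by this proof depends on the constant in (2), on $\min\nu$, and on a Sobolev norm of $\nu$. Bounds with explicit dependence on the dimension would be useful for the large products of groups that occur in lattice gauge theory.

## Impact Statement

This is a theoretical paper about an existing sampler. It introduces no new algorithm or data.

# Appendix

## A. Proof of Theorem 1 (Exact Harmonic Sampling)

**Step 1: The series may be differentiated.** Since $p_n\ge2$, the function $t^{p_n}$ is $C^2$ on $[0,1]$, and $|\partial_t^jt^{p_n}|\le p_n^2=c^2\lambda_n^2$ for $j=0,1,2$. Fix $k$. For these $j$ and all $t\in[0,1]$, inequality (2) and orthonormality give

$$\Big\|\sum_{N<n\le N'}\frac{a_n}{\lambda_n}\,(\partial_t^jt^{p_n})\,h_n\Big\|_{C^k}^2\le C^2c^4\sum_{n>N}(1+\lambda_n)^{2m+2}a_n^2 . \tag{5}$$

The sum on the right is a tail of the Parseval series of the smooth function $(1-\Delta)^{m+1}\nu$, so it tends to $0$ as $N\to\infty$. Hence $\Phi\in C^2([0,1];C^k)$ for every $k$, and we may differentiate term by term. This proves (4), and therefore

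$$\dot\rho=-\Delta\dot\Phi,\qquad t\dot\rho=-c\,\Delta\rho. \tag{6}$$

The second equation is the heat equation, because $\partial_\tau=-(t/c)\,\partial_t$. Also $\rho_0=1/V$ and $\rho_1=\nu$ by (3), and $\int\rho_t=1$ by (4).

**Step 2: The density is positive.** We use the classical weighted minimum argument (Protter & Weinberger, 1967). Let $b=\min\nu>0$. The function $t(\rho-b)$ is nonnegative at $t=0$ and at $t=1$. If its minimum on $[0,1]\times\mathcal M$ were negative, it would be attained at a point with $0<t<1$, $\rho<b$ and $\Delta\rho\ge0$. At that point (6) would give

$$0=\partial_t\big[t(\rho-b)\big]=(\rho-b)-c\,\Delta\rho<0,$$

a contradiction. So $\rho\ge b$ for $t>0$, and by continuity for $t=0$. This proves (a).

**Step 3: The field is regular.** By Steps 1 and 2,

$$w:=\frac{\nabla\dot\Phi}{\rho}$$

belongs to $C^1([0,1];C^k)$ for every $k$. By (4) it equals $(c/t)\nabla\log\rho$ for $t>0$, and it vanishes at $t=0$ because $\dot\Phi_0=0$. So it is the field in the statement. Being $C^1$ on the compact manifold $[0,1]\times\mathcal M$, it is Lipschitz and has a unique global $C^1$ flow $X_{t,s}$. This proves (b).

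**Step 4: The flow has the right law.** Fix $s\in[0,1]$ and $f\in C^\infty(\mathcal M)$, and put $g_t(x)=f(X_{t,s}(x))$. This $C^1$ function is constant along trajectories, so $\dot g=-\langle\nabla g,w\rangle$. Using $\rho w=\nabla\dot\Phi$, (6) and (1),

$$\frac{d}{dt}\int g_t\,\rho_t=-\int\big(\langle\nabla g,\nabla\dot\Phi\rangle+g\,\Delta\dot\Phi\big)=0 .$$

Comparing $t=0$ with $t=s$ gives

$$\frac1V\int f\circ X_{0,s}=\int f\rho_s. \tag{7}$$

When $x(0)$ is uniform, the left side is $\mathbb E f(x(s))$. Since $f$ is arbitrary, this proves (c). □

## B. Sharp Regularity and Truncation

Neither result in this appendix is needed for Theorem 1.

### B.1. Smoothness in Time

**Theorem 2** (Sharp Time Regularity)**.** *Let $r\ge1$ be an integer. The field $w$ is $C^r$ on $[0,1]\times\mathcal M$ if and only if, for every $n\ge1$ with $a_n\neq0$, the exponent $p_n$ is an integer or exceeds $r+1$. In particular, $w$ is $C^\infty$ if and only if all these exponents are integers.*

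*Proof.* The condition says exactly that each function $a_nt^{p_n}$ is $C^{r+1}$ on $[0,1]$.

Suppose it holds. Then $|\partial_t^jt^{p_n}|\le p_n^{r+1}$ whenever $j\le r+1$ and $a_n\ne0$. So (5) holds for these $j$, with $c^{2r+2}$ in place of $c^4$ and the exponent $2m+2r$ in place of $2m+2$. Thus $\Phi\in C^{r+1}([0,1];C^k)$ for every $k$, and $w=\nabla\dot\Phi/\rho$ is $C^r$.

Conversely, suppose $w$ is $C^r$. Then so is its flow. Take $f=h_n$ in (7) and differentiate:

$$\frac{d}{ds}\big(a_ns^{p_n}\big)=\frac1V\int\langle\nabla h_n,w_s\rangle\circ X_{0,s}.$$

The right side is $C^r$ in $s\in[0,1]$, so $a_ns^{p_n}$ is $C^{r+1}$. □

### B.2. Spectral Truncation

Let $\rho^N$ and $\Phi^N$ be the sums (3) restricted to $n\le N$, and let $w^N=\nabla\dot\Phi^N/\rho^N$. These sums also satisfy (4), so $w^N=(c/t)\nabla\log\rho^N$ wherever $t>0$ and $\rho^N>0$.

**Corollary 3** (Katsman & Gilbert, 2026, Theorem 3)**.** *For all large $N$ we have $\rho^N\ge\frac12\min\nu$. Moreover, for every integer $q\ge1$,*

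$$\sup_{[0,1]\times\mathcal M}|w-w^N|=O(\lambda_{N+1}^{-q}).$$

*Proof.* The sum on the right of (5) is at most $\lambda_{N+1}^{-2q}\|(1-\Delta)^{m+1+q}\nu\|_{L^2}^2$. Taking $k=2$ and $j=0,1$ shows that $\rho-\rho^N$ and $\nabla(\dot\Phi-\dot\Phi^N)$ are uniformly $O(\lambda_{N+1}^{-q})$. Since $\rho\ge\min\nu$, the first claim follows. The second follows because $w$ is bounded and

$$w-w^N=\frac{\nabla(\dot\Phi-\dot\Phi^N)-(\rho-\rho^N)\,w}{\rho^N}. \qquad\square$$
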